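# The Cost of Surplus Lags in Data-Driven Stabilization of Input-Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A delayed plant can be fitted with its true lags or with a wider autoregressive window. We determine how much a wider window reduces the equation-error budget for common-quadratic stabilization of all data-consistent models. The plant has one input and one output, and its undelayed part is minimal with no pole or zero at the origin. For noiseless, well-excited records, and outside two unit-circle boundary cases, we find the margin of every window up to constants independent of the delay. Discarding the delay structure costs an exponential factor exactly when $\zeta\max\{1,\lambda\}<1$, where $\zeta$ is the smallest zero modulus and $\lambda$ the largest pole modulus. Under the reverse strict inequality, the cost is linear in the delay. No experiment design or feedback law avoids the exponential loss. With independent random inputs and errors, in a specified regime of long windows and vanishing noise, the margin tends to an explicit multiple of the actual error energy. This multiple is smaller than two, while the corresponding multiple for the structured fit diverges.

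## I. Introduction

A plant of order $n$ with input delay $d$ is also a plant of order $n+d$. The second description has $2d$ additional coefficients, all equal to zero. A design that treats them as unknown must stabilize more models. We ask how much robustness this costs, and which property of the plant determines the cost.

Exact linear matrix inequality (LMI) tests for quadratic stabilization from noisy data are given in [2]–[4], and prior knowledge is incorporated in [5]. For delayed plants, Dinh et al. [1] optimize the error budget of such a test to obtain a fixed-record margin. They prove that the structured margin is at least the unstructured one. For one plant they certify ratios of at least $1.22$, $27.7$, and $349.5$ at $d=1,3,5$, without a growth law. They also show that an order above $n+d$ admits exact unstable common factors; see [6] for the selection of stable ones. At order $n+d$ there is no exact common factor, so a rank argument does not explain these ratios.

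Noise limits for experiments with measured states are derived in [7], partly by constructing compatible unstabilizable plants. Exponential lower bounds for learning to stabilize [8], [9] use specially constructed families of growing dimension. Here the undelayed plant is fixed, and we compare fits of the same record. The closest identification results show that the variance of estimated roots inside the unit disk grows exponentially with the model order [10], and express frequency-response variance through reproducing kernels [11]. Exponential ill-conditioning of banded Toeplitz matrices is also classical [12]. We draw on these mechanisms to bound a stabilization margin, which requires an optimization over controllers.

There are two main results, both for the plant class of Section II.

1. Surplus output lags allow a zero inside the unit disk to generate a nearly compatible unstabilizable model, on every record. Surplus trailing input lags do the same with a pole inside the disk (Theorem 1). For noiseless, well-excited records, and outside two boundary cases, we obtain matching upper and lower bounds on the margin (Theorem 2). They give the growth law for the ratio in [1] (Corollary 1).
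2. For many independent noisy experiments, we compute the limiting factor by which the error bound may exceed the actual error energy, as the window grows and the noise vanishes at stated rates (Theorem 3). It is $1+1/\tau$, where $\tau$ is the peak group delay of an all-pass filter built from the relevant roots. When these roots are real, no feedback law has a better limit.

For a series $f=\sum f_jw^j$, the norms $\|f\|_1$ and $\|f\|_2$ refer to its coefficients, and $\|f\|_\infty$ is its maximum modulus on $|w|=1$. We write $f_{<h}$, $f_{\le h}$, and so on for truncations. Positive constants $c,C$ depend only on the undelayed plant and may change between occurrences.

## II. Plant, data, and lag windows

Let
$$D(z)=z^n+\sum_{i=1}^n\alpha_iz^{n-i},\qquad N(z)=\sum_{i=1}^n\beta_iz^{n-i}$$
be real and coprime, with $\alpha_n\beta_n\ne0$, and let $d\ge1$. The variable $w$ also denotes the backward shift. Put $a(w)=w^nD(1/w)$ and $b(w)=w^nN(1/w)$. An experiment satisfies
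$$ay=w^dbu+v\qquad\text{at times }k\ge0. \tag{1}$$
Here $v$ is the equation error, $y(-n),\dots,y(-1)$ are initial outputs, and $u(k)$ is given for $k\ge-n-d$. A record consists of finitely many finite experiments. Let $E$ be the sum of squares of all its inputs and initial outputs, and $E_v$ the sum of squares of all its errors.

### A. What the two margins mean

The *window* $(\ell,s,t)$, with $0\le\ell\le d$ and $s,t\ge0$, consists of
$$\text{output lags }1,\dots,n+s,\qquad\text{input lags }d-\ell+1,\dots,d+n+t.$$
A *model* is a pair of real polynomials $(\tilde a,\tilde b)$ such that $\tilde a-1$ and $\tilde b$ contain only these respective powers of $w$. Its residual is $\tilde ay-\tilde bu$. The structured fit of [1] is $(0,0,0)$, and the unstructured fit is $(d,d,0)$.

If $st>0$, the model $((1-w)a,(1-w)w^db)$ fits noiseless data exactly and cannot be stabilized, as in [1, Prop. 2]. We therefore assume $st=0$ and put $h=s+t$. Residuals are evaluated on a set $\mathcal K$ of $T$ columns, taken at times $k\ge h$.

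Let $\Sigma(\gamma)$ be the set of models with residual energy at most $\gamma$. The controller $u=K\xi$ uses a history $\xi$ of consecutive past outputs and inputs that contains the window. A model with coefficient vector $\vartheta$ has the realization
$$\xi(k+1)=A(\vartheta)\xi(k)+Bu(k),\qquad A(\vartheta)=A_0+e\vartheta^{\mathsf T}S.$$
The matrix $A_0$ shifts the history, $e$ and $B$ insert the new output and input, and $S$ selects the regressor, with a minus sign on outputs. A *certificate* for a set of models is a pair $K$, $Q\succ0$ such that
$$Q\succ(A(\vartheta)+BK)Q(A(\vartheta)+BK)^{\mathsf T} \tag{2}$$
throughout the set. As in [1], the margin $\Gamma$ is the supremum of the budgets $\gamma$ for which $\Sigma(\gamma)$ is nonempty and has a certificate. It is zero if there is no such budget.

Let $U$ be the infimum of the residual energies of models whose two polynomials share a root $w_0$ with $|w_0|\le1$. For such a model, write $(\tilde a,\tilde b)=(1-w/w_0)(a_1,b_1)$. The signal $a_1y-b_1u$ is multiplied by $1/w_0$ at each step, whatever the input. Thus no feedback law, even a nonlinear or adaptive one, stabilizes all of $\Sigma(\gamma)$ when $\gamma>U$. In particular, $\Gamma\le U$.

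The relevant roots are those of
$$G=\begin{cases}N,&t=0,\\ D,&t\ge1,\end{cases}\qquad g(w)=w^nG(1/w).$$
Let $\zeta$ be the smallest root modulus of $G$, with $\zeta=\infty$ if $G$ is constant. Let $\lambda$ be the largest root modulus of $D$. Let $\mu$ and $\nu$ be the largest multiplicities among the roots attaining $\zeta$ and $\lambda$, respectively. Define
$$\Pi=\begin{cases}(1+\ell+h)\,d^{2\nu-2}\lambda^{2d},&\lambda>1,\\ 1+h,&\lambda<1,\end{cases}\qquad
Z=\begin{cases}(1+h)^{2\mu-2}\zeta^{-2h},&\zeta<1,\\ 0,&\zeta>1.\end{cases} \tag{3}$$

### B. The certificate is a small-gain condition

A *direction* $\eta=(\eta_a,\eta_b)$ is a pair of complex polynomials containing only the powers in the window. We identify it with its coefficient vector. Put
$$r_\eta=\eta_ay-\eta_bu,\qquad \eta^*H\eta=\sum_{k\in\mathcal K}|r_\eta(k)|^2.$$
Let $\theta$ be the true coefficient vector. Let $\mathcal R(H)$ be the supremum of the radii $\rho$ for which the real ellipsoid $\{\theta+\eta:\eta^{\mathsf T}H\eta\le\rho\}$ has a certificate. On a noiseless record, $\Gamma=\mathcal R(H)$. Both vanish if $H$ is singular, because (2) cannot hold on an unbounded set.

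Call $(X,Y)$ a *closed-loop pair* if $X,Y$ are real rational functions without poles in $|w|\le1$ and
$$aX+w^dbY=1,\qquad Y(0)=0.$$
For such a pair, put $L_\eta=\eta_aX+\eta_bY$. The next lemma restates two standard facts [13], [14] in this setting.

**Lemma 1.** For $H\succ0$ and any history containing the window,
$$\mathcal R(H)=\sup_{(X,Y)}\ \inf_{\eta\ne0}\ \frac{\eta^*H\eta}{\|L_\eta\|_\infty^2}. \tag{4}$$

*Proof.* A history gain is a law $k_uu=-k_yy$ with polynomials satisfying $k_u(0)=1$ and $k_y(0)=0$. For $A_K=A(\theta)+BK$,
$$\det(I-wA_K)=\chi:=ak_u+w^dbk_y.$$
If $A_K$ is Schur, then $(k_u/\chi,k_y/\chi)$ is a closed-loop pair. Conversely, taking a common denominator realizes any closed-loop pair with a sufficiently long history. An equation error produces $y=Xv$ and $u=-Yv$, so
$$\eta^{\mathsf T}S(zI-A_K)^{-1}e=-L_\eta(1/z).$$

By Petersen's lemma and the bounded real lemma [3], [13], the matrices $A_K+e\eta^{\mathsf T}S$ with real $\eta^{\mathsf T}H\eta\le\rho$ have a common quadratic Lyapunov function if and only if $A_K$ is Schur and
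$$\rho\max_{|z|=1}\|H^{-1/2}S(zI-A_K)^{-1}e\|_2^2<1.$$
This proves (4) when the history length is free.

It remains to shorten the history. Let $(K',Q')$ be a certificate for a longer history, and let $J$ select the prescribed one. Put
$$Q=JQ'J^{\mathsf T},\qquad K=K'Q'J^{\mathsf T}Q^{-1},\qquad \tilde A=A(\vartheta)J+BK'.$$
Compressing (2) gives $Q\succ\tilde AQ'\tilde A^{\mathsf T}$. Since $Q'\succeq Q'J^{\mathsf T}Q^{-1}JQ'$ and $\tilde AQ'J^{\mathsf T}=(A(\vartheta)+BK)Q$, the pair $(K,Q)$ satisfies (2). ∎

## III. Any record: a nearly common factor

Call $m(w)=\prod_{i=1}^{n_m}(1-z_iw)$ a *stable factor* if it is real, divides $g$, and has $0<|z_i|<1$ for all $i$. We allow $m=1$. For polynomials with $\deg p\le h$ and $\deg q\le n_m$, define
$$[p,q]=\begin{cases}(pa,\ qw^db/m),&t=0,\\ (qa/m,\ pw^db),&t\ge1,\end{cases}\qquad
x=\begin{cases}w^d(b/m)u,&t=0,\\ -(a/m)y,&t\ge1.\end{cases}$$
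The pair $[p,q]$ is a model if $p,q$ are real and $p(0)=q(0)=1$. It is a direction if $p(0)=q(0)=0$.

**Lemma 2.** At times $k\ge h$, the residual of $[p,q]$ is
$$pv+(pm-q)x. \tag{5}$$
The energy of $x$ over times $k\ge-n_m$ is at most $C(E+E_v)$. If $\eta=[p,q]$ is a direction and $w^{h+1}$ divides $pm-q$, then $(L_\eta)_{\le h}=p$ for every closed-loop pair.

*Proof.* Applying $p$ to (1) and substituting gives (5). For $t=0$, the energy bound is immediate. For $t\ge1$, the signal $x$ obeys the stable recursion $mx=-(w^dbu+v)$ for $k\ge0$, and its initial values are fixed linear functions of the initial outputs. Finally, $L_\eta$ equals $p-(pm-q)w^dbY/m$ in the first case and $p-(pm-q)aX/m$ in the second. ∎

**Theorem 1.** Suppose $h\ge1$ and $\zeta<1$. For every record,
$$\Gamma\le U\le C\,(E_v+E/Z). \tag{6}$$

*Proof.* Choose a root $z$ of $G$ with modulus $\zeta$ and multiplicity $\mu$. Take $m=(1-zw)^\mu$ if $z$ is real, and $m=(1-zw)^\mu(1-\bar zw)^\mu$ otherwise. Define
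$$\pi_j=\operatorname{Re}(z^j)\,(1-j/h)^{\mu-1},\qquad j\ge0.$$
The last factor is a polynomial in $j$ of degree $\mu-1$. Hence $\pi=\sum\pi_jw^j=q_0/m$, with $\deg q_0<n_m$ and $q_0(0)=1$. Also $\|\pi_{<h}\|_1\le1/(1-\zeta)$.

The polynomial $m\pi_{<h}-q_0=-m\pi_{\ge h}$ contains only the powers $h,\dots,h+n_m-1$. Its coefficients therefore involve only $\pi_h,\dots,\pi_{h+n_m-1}$, each of modulus at most $\zeta^h(n/h)^{\mu-1}$. Thus
$$\|m\pi_{<h}-q_0\|_1\le CZ^{-1/2}.$$

Set $p=(1-w)\pi_{<h}$ and $q=(1-w)q_0$. Both polynomials of the model $[p,q]$ vanish at $w=1$. By Lemma 2 and Young's inequality, its residual norm is at most
$$C\sqrt{E_v}+CZ^{-1/2}\sqrt{E+E_v}.$$
Since $Z\ge1$, this proves (6). ∎

The model multiplies both sides of the plant equation by a stable filter that vanishes at $w=1$. On one side, the filter denominator cancels against a plant factor. On the other, the surplus lags hold all but an exponentially small part of the impulse response. The input is unrestricted, so (6) also covers closed-loop experiments and experiments designed with knowledge of the plant.

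As in [1], the compatible set includes nonminimal models. Excluding them would not help a history gain. If $\gamma>U$, replacing $w$ by $(1+\delta)w$ in a suitable model moves its common root into the open disk and keeps it in the interior of $\Sigma(\gamma)$. Any fixed gain then also fails on nearby coprime models.

## IV. Noiseless records: the order of the margin

### A. One controller bounds every direction

Write $1/a=\sum\phi_jw^j$ and $P_d=\sum_{j\le d}|\phi_j|$. Fix real polynomials $X_0,Y_0$ of degree less than $n$ with $aX_0+bY_0=1$. Define the polynomial $R$ by $1-a(1/a)_{\le d}=w^{d+1}R$. Then
$$X=(1/a)_{\le d}+w^{d+1}RX_0,\qquad Y=wRY_0 \tag{7}$$
is a deadbeat closed-loop pair with $\|X\|_1+\|Y\|_1\le CP_d$.

For a direction $\eta$, define the Laurent polynomial
$$F=\eta_ab-w^{-d}\eta_ba.$$
It contains only the powers $1-\ell,\dots,2n+h$, so $\|F\|_1\le C\sqrt{1+\ell+h}\,\|F\|_2$. By (1),
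$$a\,r_\eta=w^dFu+\eta_av\qquad\text{at times }k\ge n+h. \tag{8}$$

For a stable factor $m$, put $G_m=G/\prod_i(z-z_i)$ and expand $1/G_m=\sum\psi_jz^j$ at the origin. Define
$$\mathcal V_m=\{q/m:\ \deg q\le n_m,\ q(0)=0\},\qquad
\Omega_h(m)=\sum_{j<2n+h}|\psi_j|\sqrt{2n+h-j}.$$
The polynomials $q$ may be complex, and $\mathcal V_1=\{0\}$.

**Lemma 3.** The map $\eta\mapsto F$ is injective. For the pair (7), every direction $\eta$, and every stable factor $m$, there is $\pi\in\mathcal V_m$ such that
$$\|L_\eta-\pi\|_1\le C\big(\sqrt{1+\ell+h}\,P_d+\Omega_h(m)\big)\|F\|_2. \tag{9}$$
If $\lambda<1$, the pair $(1/a,0)$ satisfies
$$\|L_\eta\|_1\le C\big(\sqrt{1+h}+\Omega_h(1)\big)\|F\|_2. \tag{10}$$

*Proof.* Put $\Lambda=X_0\eta_a+Y_0w^{-d}\eta_b$. The two Bézout identities give
$$a\Lambda=\eta_a-Y_0F,\qquad b\Lambda=w^{-d}\eta_b+X_0F, \tag{11}$$
$$L_\eta=\Lambda+F\,(Y_0X-w^dX_0Y). \tag{12}$$
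Split $\Lambda=\Lambda_-+\Lambda_+$ into nonpositive and positive powers. We solve for the first part forward and for the second backward.

Since $\eta_a$ contains only positive powers, the first identity in (11) gives
$$\Lambda_k=-\sum_{j=0}^{\ell-1}\phi_j\,(Y_0F)_{k-j},\qquad k\le0. \tag{13}$$
As $\ell\le d$, it follows that $\|\Lambda_-\|_1\le CP_d\|F\|_1$.

If $t=0$, then $w^{-d}\eta_b$ has no powers above $n$. If $t\ge1$, the same holds for $\eta_a$. Hence (11) gives
$$(g\Lambda_+)_k=f_k,\qquad k>n,$$
where $f=X_0F$ or $f=-Y_0F$, respectively. In both cases $\|f\|_2\le C\|F\|_2$, and $f$ has no powers above $3n+h$.

Put $V=m\Lambda_+$. Since $g/m=w^{n-n_m}G_m(1/w)$ and $V$ is a polynomial, backward substitution yields
$$V_k=\sum_{j\ge0}\psi_j\,f_{k+n-n_m+j},\qquad k>n_m.$$
By Cauchy–Schwarz,
$$\|V_{>n_m}\|_1\le\sum_j|\psi_j|\sum_{i>n+j}|f_i|\le\Omega_h(m)\|f\|_2.$$
Take $\pi=V_{\le n_m}/m\in\mathcal V_m$. Since $\|1/m\|_1\le C$,
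$$\|\Lambda_+-\pi\|_1\le C\,\Omega_h(m)\|F\|_2. \tag{14}$$
Together with (12) and the bound on $\Lambda_-$, this proves (9). If $F=0$, then (13) and (14) with $m=1$ give $\Lambda=0$, and (11) gives $\eta=0$.

For (10), take positive powers in (11):
$$\eta_a=a\Lambda_++(a\Lambda_-)_{>0}+(Y_0F)_{>0}.$$
Bound the first term by (14) with $m=1$. The second involves only $n$ coefficients of $\Lambda_-$. Each is at most $C\|F\|_2$ in modulus, by (13) and summability of $\phi$. The third has at most $3n+h$ coefficients, so its $1$-norm is at most $C\sqrt{1+h}\,\|F\|_2$. Finally, $L_\eta=\eta_a/a$ and $\|1/a\|_1\le C$. ∎

### B. Matching bounds

Let $\mathcal K'$ contain the columns $k$ for which $k-n,\dots,k$ are all columns of the same experiment. Let $\epsilon$ be the smallest eigenvalue of $\sum_{k\in\mathcal K'}\mathbf u_k\mathbf u_k^{\mathsf T}$, where
$$\mathbf u_k=\big(u(k-d+\ell-1),\dots,u(k-d-2n-h)\big)^{\mathsf T}.$$
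This measures persistency of excitation of order $2n+\ell+h$, the number of unknown coefficients.

**Theorem 2.** Suppose $\lambda\ne1$ and $\zeta\ne1$. For every delay, every window with $st=0$, and every noiseless record,
$$\frac{c\,\epsilon}{\Pi+Z}\ \le\ \Gamma\ \le\ \frac{C\,E}{\Pi+Z}. \tag{15}$$

*Proof.* For the lower bound, assume $\epsilon>0$. Equation (8) and Young's inequality give
$$\|a\|_1^2\,\eta^*H\eta\ge\epsilon\|F\|_2^2, \tag{16}$$
so $H\succ0$. Partial fractions give
$$|\phi_j|\le C(1+j)^{\nu-1}\lambda^j,\qquad |\psi_j|\le C(1+j)^{\mu-1}\zeta^{-j},$$
the latter for $m=1$ and nonconstant $G$. Thus $P_d\le Cd^{\nu-1}\lambda^d$ if $\lambda>1$. Also $\Omega_h(1)^2\le CZ$ if $\zeta<1$, and $\Omega_h(1)^2\le C(1+h)$ if $\zeta>1$. Use (9) with $m=1$ when $\lambda>1$, and (10) when $\lambda<1$. In both cases,
$$\|L_\eta\|_\infty^2\le C(\Pi+Z)\|F\|_2^2.$$
Lemma 1 and (16) give the lower bound.

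For the upper bound, assume $H\succ0$ and fix $0<\rho<\Gamma$. By Lemma 1, some closed-loop pair satisfies
$$\rho\|L_\eta\|_\infty^2\le\eta^*H\eta\qquad\text{for all }\eta. \tag{17}$$
Suppose that $n_0$ directions $\eta_j$, indexed by distinct integers, satisfy $L_{\eta_j}=w^jL$ and $\eta_j^*H\eta_j\le CE$. For $|\omega|=1$, apply (17) to $\sum_j\omega^{-j}\eta_j$, evaluate at $w=\omega$, and average over $\omega$. The cross terms on the right vanish, which gives
$$\rho\,n_0\|L\|_2^2\le CE.$$
This applies to the $n+\ell+t$ directions $(0,w^j)$, with $L=Y$. It also applies to the $s$ directions $(w^ja,0)$, $1\le j\le s$, with $L=aX$, because their residuals are $w^{j+d}bu$. Since $\|aX\|_2^2=1+\|bY\|_2^2$, we obtain
$$\rho\,\big[s+(1+\ell+h)\|bY\|_2^2\big]\le CE. \tag{18}$$

Let $\lambda>1$, and choose a root $w_0$ of $a$ with modulus $1/\lambda$ and multiplicity $\nu$. The function $bY-w^{-d}=-w^{-d}aX$ vanishes to order at least $\nu$ at $w_0$. Therefore
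$$d^{\nu-1}\lambda^d\le|(bY)^{(\nu-1)}(w_0)|\le C\|bY\|_2,$$
where the last step is Cauchy–Schwarz on the Taylor coefficients. Now (18) gives $\rho\Pi\le CE$.

Let $\lambda<1$. The output energy is at most $CE$, and $X(0)=1$. Hence (17) with $\eta=(w,0)$ gives $\rho\le CE$. Together with (18), this proves $\rho\Pi\le CE$ when $t=0$. When $t\ge1$, we have $\zeta\le\lambda<1$ and $\Pi\le CZ$, so Theorem 1 gives the same bound.

Finally, $\rho Z\le CE$ follows from Theorem 1 if $h\ge1$ and $\zeta<1$. Otherwise $Z\le1\le\Pi$. Let $\rho\uparrow\Gamma$. ∎

A single pulse from rest, placed so that it visits every entry of $\mathbf u_k$, has $\epsilon=E$. Thus $1/(\Pi+Z)$ is also the order of the best margin per unit energy over all noiseless experiments. The factor $\lambda^{2d}$ reflects the classical interpolation limit for an unstable pole behind a delay [15], and it is present for every window. The exponential growth of $Z$ is caused by the fit.

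**Corollary 1.** For each $d$, apply the structured and unstructured fits to the same noiseless columns. Suppose that $\epsilon/E$ is bounded below for the unstructured window, uniformly in $d$. Let $\zeta,\mu$ refer to $N$, and mark the two fits by "str" and "ag".

(i) If $\lambda\ne1$ and $\zeta\ne1$, then, up to factors independent of $d$,
$$\frac{\Gamma_{\rm str}}{\Gamma_{\rm ag}}\asymp
\begin{cases}d+d^{2\mu-2\nu}(\zeta\lambda)^{-2d},&\lambda>1,\\ d+d^{2\mu-2}\zeta^{-2d},&\lambda<1.\end{cases} \tag{19}$$
The second term is absent if $N$ is constant. If $\zeta\max\{1,\lambda\}<1$, then also $\Gamma_{\rm ag}\asymp U_{\rm ag}$.

(ii) Without restrictions on $\lambda$ and $\zeta$, both $(\Gamma_{\rm ag}/E)^{1/(2d)}$ and $(U_{\rm ag}/E)^{1/(2d)}$ converge to $\min\{1,\zeta,1/\lambda\}$.

*Proof.* The structured excitation matrix is a principal submatrix of the unstructured one. Applying Theorem 2 to both windows gives (19). If $\zeta\max\{1,\lambda\}<1$, then $\Pi\le CZ$ for the unstructured window, so (6) matches the lower bound in (15).

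For (ii), Lemma 1, (9), and (16) give
$$\Gamma_{\rm ag}\ge\frac{c\,\epsilon}{dP_d^2+\Omega_d(1)^2}.$$
The partial-fraction estimates give the required lower rate. Three models give the upper rate for $U_{\rm ag}$. The model $((1-w)a,0)$ has residual energy at most $CE$. If $\zeta<1$, use Theorem 1. If $\lambda>1$, take a root $w_0$ of $a$ with modulus $1/\lambda$. There are real $c_1,c_2=O(\lambda^{-d})$ for which $w^db+c_1w+c_2w^2$ vanishes at $w_0$. Paired with $a$, this polynomial gives residual energy at most $CE\lambda^{-2d}$. ∎

The structured fit imposes two blocks of zeros, one on the first $d$ input lags and one on the last $d$ output lags. Theorem 2 separates their effects under the assumptions of Corollary 1(i). Releasing only the input block gives the window $(d,0,0)$. It costs a factor of order $d$ for an unstable plant and a bounded factor for a stable one. Releasing only the output block gives $(0,d,0)$, which already incurs the whole loss (19).

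An unknown delay in $[d_{\min},d_{\max}]$ can be covered by the single window $(d-d_{\min},0,d_{\max}-d)$. Under the assumptions of Theorem 2 and with $\epsilon\asymp E$, lowering $d_{\min}$ costs at most a linear factor. Raising $d_{\max}$ makes the margin decay exponentially whenever the plant has a pole inside the unit disk. This is a reason to fit the candidate delays separately, as in [1].

## V. Noisy records: an exact limit on the error bound

When $E/Z$ is small relative to $E_v$, Theorem 1 bounds the margin by a multiple of the actual error energy. We now determine that multiple.

Take $M$ independent, identically distributed experiments. In each, the columns form the same interval of at least $n+1$ times $k\ge h$. All input samples, initial outputs, and error samples are independent and have mean zero. Inputs and initial outputs have variance one, and errors have variance $\sigma^2>0$. Let $W$ collect the errors on the $T$ columns.

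As $M\to\infty$, almost surely $H/T\to\bar H$, where $\eta^*\bar H\eta$ is the average of $\mathbb E|r_\eta(k)|^2$ over the columns. By (8), independence, and $|\mathcal K'|\ge T/(n+1)$,
$$\eta^*\bar H\eta\ge c\|F\|_2^2. \tag{20}$$
In particular, $\bar H\succ0$. Each error is independent of the current regressor. The residual energy of $\theta+\eta$, divided by $T$, is therefore a quadratic form in $(1,\eta)$ whose matrix converges to $\operatorname{diag}(\sigma^2,\bar H)\succ0$. Consequently it equals $(1+o(1))(\sigma^2+\eta^{\mathsf T}\bar H\eta)$, uniformly in real $\eta$. It follows that, almost surely,
$$\frac{\Gamma}{\|W\|_2^2}\to\kappa:=1+\frac{\mathcal R(\bar H)}{\sigma^2},\qquad
\frac{U}{\|W\|_2^2}\to\kappa_U. \tag{21}$$
Here $\sigma^2\kappa_U$ is the infimum of the mean-square residuals of the models defining $U$. The number $\kappa$ is the factor by which a designer may overestimate the error energy and still obtain a certificate from unlimited data.

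**Theorem 3.** Fix the undelayed plant. Consider a sequence of delays, windows, and noise levels with $h\to\infty$, and with either $t=0$ throughout or $s=0$ throughout. Suppose that
$$\sigma^{1/h}\to\varrho\in(\zeta,1],\qquad \sigma^2(1+\ell+h)P_d^2\to0, \tag{22}$$
and that $G$ has no root of modulus $\varrho$. Let $z_1,\dots,z_{n_m}$ be its roots of modulus less than $\varrho$, counted with multiplicity, and put
$$\tau=\max_{|\omega|=1}\ \sum_{i=1}^{n_m}\frac{1-|z_i|^2}{|1-z_i\omega|^2}. \tag{23}$$
Then
$$\kappa\to1+\frac1\tau<2. \tag{24}$$
If the maximum in (23) is attained at $1$ or $-1$, then $\kappa_U$ has the same limit. This holds in particular when all $z_i$ are real. For the structured fit of the same records, $\kappa\to\infty$.

*Proof.* Let $m=\prod_i(1-z_iw)$. The Takenaka–Malmquist functions
$$\frac{w\sqrt{1-|z_i|^2}}{1-z_iw}\prod_{j<i}\frac{w-\bar z_j}{1-z_jw},\qquad i=1,\dots,n_m,$$
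form an orthonormal basis of $\mathcal V_m$. As in [11], the sum in (23) is therefore the squared norm of evaluation at $\omega$ on this space. Hence
$$\tau=\max_{0\ne\pi\in\mathcal V_m}\|\pi\|_\infty^2/\|\pi\|_2^2. \tag{25}$$
Also $\tau\ge(1+|z_1|)/(1-|z_1|)>1$.

*Upper bound.* Fix a maximizer $\pi=q/m$ in (25). Put $p=\pi_{\le h}$ and $\eta=[p,q]$. Then $pm-q=-m\pi_{>h}$ is divisible by $w^{h+1}$. Its $1$-norm is $O(\varrho_0^h)$ for some $\varrho_0<\varrho$, and hence is $o(\sigma)$. The signal $x$ of Lemma 2 has uniformly bounded variance, since it comes from a fixed stable filter. Equation (5) gives
$$\eta^*\bar H\eta=\sigma^2\big(\|\pi\|_2^2+o(1)\big).$$

For every closed-loop pair, Lemma 2 shows that $L_\eta$ and $\pi$ have the same Fejér mean of order $h$. Fejér averaging does not increase the supremum norm, and the means of $\pi$ converge uniformly to $\pi$. Thus $\|L_\eta\|_\infty\ge\|\pi\|_\infty-o(1)$, uniformly over closed-loop pairs. Lemma 1 gives $\limsup\mathcal R(\bar H)/\sigma^2\le1/\tau$.

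*Lower bound.* Use the pair (7), and take any sequence of directions with $\eta^*\bar H\eta=\sigma^2$. By (20), $\|F\|_2\le C\sigma$.

Every root of $G_m$ has modulus greater than $\varrho$. If $\varrho<1$, then $\Omega_h(m)=O(h^{3/2}\varrho_1^{-h})$ for some $\varrho_1\in(\varrho,1)$. If $\varrho=1$, then $\Omega_h(m)=O(\sqrt h)$. In both cases (22) gives $\sigma\Omega_h(m)\to0$. By (9) and (22), there is a sequence $\pi\in\mathcal V_m$ with
$$\|L_\eta-\pi\|_1\to0. \tag{26}$$

We bound $\pi$ using the excitation supplied by the noise. For $j\le h\le k$, the coefficient of $v(k-j)$ in $r_\eta(k)$ is $(\eta_a/a)_j$. Independence therefore gives
$$\|(\eta_a/a)_{\le h}\|_2\le1.$$
Moreover, $\eta_a/a-L_\eta=w^dFY/a$ as power series, and $\|FY\|_1\to0$ by (22). For each fixed $j_0$, these facts and (26) imply
$$\limsup\|\pi_{\le j_0}\|_2\le1.$$
The space $\mathcal V_m$ is fixed and finite-dimensional, so truncation converges to the identity uniformly on its unit sphere. Letting $j_0\to\infty$ gives $\limsup\|\pi\|_2\le1$. By (25) and (26), $\limsup\|L_\eta\|_\infty^2\le\tau$. The directions were arbitrary, so Lemma 1 gives $\liminf\mathcal R(\bar H)/\sigma^2\ge1/\tau$. This proves (24).

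*Arbitrary feedback.* Suppose that (23) is attained at $\omega_0\in\{1,-1\}$. Since $\mathcal V_m$ has a real basis, it contains a real $\pi$ with $\pi(\omega_0)=-1$ and $\|\pi\|_2^2=1/\tau$. Write
$$1+\pi=(1-\omega_0w)\,q_0/m,\qquad \deg q_0<n_m.$$
Set $p=(1-\omega_0w)(q_0/m)_{<h}$ and $q=(1-\omega_0w)q_0$. The model $[p,q]$ has the common root $\omega_0$. As above, $\|pm-q\|_1=o(\sigma)$, so its mean-square residual is
$$\sigma^2\big(\|1+\pi\|_2^2+o(1)\big)=\sigma^2\big(1+1/\tau+o(1)\big).$$
Since $\kappa_U\ge\kappa$, the two limits agree. For real $z_i$, each term in (23) is a convex function of $\operatorname{Re}\omega$, so the maximum is attained at an endpoint.

Finally, for the structured window, (4), (9), and (20) give $\kappa-1\ge c/(\sigma^2P_d^2)\to\infty$. ∎

For the unstructured fit, the second condition in (22) holds whenever $\varrho\max\{1,\lambda\}<1$. The theorem therefore applies to every plant with $\zeta\max\{1,\lambda\}<1$, for a range of noise rates. In this regime the signal-to-noise ratio tends to infinity, yet the error energy must be known to within a factor smaller than two.

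The sum in (23) is the group delay of the all-pass filter with poles $z_i$. Its mean over the circle is $n_m$, so the limit in (24) is at most $1+1/n_m$. For a single root $z_1$, it equals $2/(1+|z_1|)$. By comparison, the amplitude-based budget $T\bar v^2$ for errors uniform in $[-\bar v,\bar v]$ is asymptotically three times their energy.

## VI. Numerical examples

Both examples use the plant of [1], with $D(z)=(z-1.1)(z-0.8)$ and $N(z)=0.2z+0.1$. Here $\lambda=1.1$, $\zeta=0.5$, and $\mu=\nu=1$. No new simulation is involved.

### A. The reported margins, rescaled

Theorem 2 gives the orders $1.1^{-2d}$ and $4^{-d}$ for the two noiseless margins, and hence $0.55^{-2d}$ for their ratio. The table rescales the SDP values in [1, Table II]. Those records contain small errors and the delays are short, so the comparison is only illustrative.

| $d$ | $1.1^{2d}\,\Gamma_{\rm str}$ | $4^d\,\Gamma_{\rm ag}$ | $\Gamma_{\rm str}/\Gamma_{\rm ag}$ | $0.55^{2d}\,\Gamma_{\rm str}/\Gamma_{\rm ag}$ |
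|---|---|---|---|---|
| 1 | 5.30 | 7.52 | 2.33 | 0.70 |
| 3 | 4.03 | 4.20 | 34.7 | 0.96 |
| 5 | 3.42 | 3.15 | 428 | 1.08 |

Replacing $N$ by $0.1z+0.2$ preserves the magnitude response and moves the zero to $-2$. By (19), the ratio then has order $d$. At long delays, the nonminimum-phase plant has the exponentially larger unstructured margin.

### B. A delay at which more data do not help

Use the setting of Section V with columns $k\ge d$ and errors uniform in $[-10^{-3},10^{-3}]$, the noise level of that table. Then $\sigma^2=10^{-6}/3$, and the amplitude bound gives $\gamma=10^{-6}T$.

For the unstructured window, take $m=1+w/2$, $q=1+w$, and $p=(1+w)\sum_{j<d}(-w/2)^j$. The model $[p,q]$ has the common root $-1$. By (5), its mean-square residual is exactly
$$\tfrac43\,(1+2\cdot4^{-d})\,\sigma^2+0.08\cdot4^{-d}.$$
The factor $4/3$ is the limit in (24). For $d\ge9$, the residual is below $7.6\cdot10^{-7}$. Almost surely, for all large $M$, no feedback law stabilizes the unstructured compatible set.

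The structured fit succeeds at $d=9$. Take $Y=(1.1^{12}/0.32)\,w$ and $X=(1-w^9bY)/a$. The factor $1-1.1w$ cancels, and
$$(1-0.8w)X=\sum_{j=0}^{10}(1.1w)^j+0.8915\ldots\,w^{11}.$$
Thus $\|X\|_\infty<98$ and $\|Y\|_\infty<10$.

Let $\eta^*\bar H\eta\le1$. The coefficients of $w,\dots,w^6$ in $\eta_ab/a-w^{-9}\eta_b$ multiply independent inputs in $r_\eta$, so their Euclidean norm is at most one. Since
$$b/a=0.2w+0.48w^2+0.736w^3+0.976w^4+1.20672w^5+\cdots,$$
the third and sixth coefficients give $|(\eta_a)_1|<4.4$ and $|(\eta_a)_2|<5.8$. The first two then give $\|\eta_b\|_1<3$. Hence $\|L_\eta\|_\infty<1100$, and Lemma 1 gives $\mathcal R(\bar H)>8\cdot10^{-7}>2\sigma^2$. By (21), almost surely the structured set has a certificate at the same budget for all large $M$.

## VII. Conclusion

For the single-input, single-output plants considered here, the cost of surplus lags depends on their position. Leading input lags cost at most a linear factor under the assumptions of Theorem 2. Trailing lags combine with a zero or pole inside the unit disk to produce an unstabilizable model that fits noiseless data with exponentially small error. This determines when delay structure gives an exponential gain and, in the regime of Theorem 3, how accurately the error energy must be known. The constants in Theorem 2 are not optimized, and the polynomial factors at $\lambda=1$ or $\zeta=1$ are not determined. Theorem 3 takes the data limit first and gives no finite-sample rate.
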